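# A k-hop Collaborate Game Model: The Tight Logarithmic Ratio of Adaptive Greedy without Adaptive Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the k-hop Collaborate Game model, a company invites $b$ of the $n$ users of a social network one at a time, and each user who accepts starts a game that spreads for $k$ hops. The revenue is not adaptive submodular. Under an extra hypothesis, Guo and Wu proved that the adaptive greedy policy has ratio $1-e^{-1/\delta}$, where $\delta$ can be linear in $n$. Their model assumes uniformly distributed acceptance probabilities. Under that assumption, we prove an expected ratio of $\Omega(1/(k\log n))$ on every network. For a fixed revenue vector the ratio is also $\Omega(1/\log\delta)$. The same bounds hold whenever the acceptance probabilities are bounded below by a constant. For every fixed $k\ge2$, the worst-case ratio is exactly of order $\ln^{(k)}n/\ln n$, where $\ln^{(k)}$ is the $k$-fold logarithm. For fixed $k\ge3$, no polynomial-time policy improves this by more than a factor $O(\log\log n)$, unless NP has randomized quasi-polynomial algorithms. We also give a guarantee under community budgets.

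**Index Terms.** Collaborate Game model, revenue maximization, adaptive strategy, non-submodularity, approximation algorithm, inapproximability.

## 1 Introduction

Online social networks let a company reach many customers by persuading a few. Kempe et al. [3] formulated the choice of these few as an optimization problem. In its adaptive version [4], the company watches the effect of each invitation before sending the next. The Collaborate Game model of Guo and Wu [2] has three further features: an invited user may refuse, influence travels at most $k$ hops, and a participant's value decreases with her distance from an initiator.

Guo and Wu [1] studied Revenue Maximization under the Size Budget (RMSB) and under the Community Budget (RMCB) in this model. Their main result, Theorem 4 of [1], gives adaptive greedy the ratio $1-e^{-1/\delta}$ for RMSB, provided that its marginal gains decay fast enough. The parameter $\delta$ is proportional to the largest revenue that one initiator could produce. It ranges from 106 to 1060 on their datasets, and they ask for a better bound.

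The difficulty is that an invitation buys information as well as revenue. A user of little value can expose many edges and thereby identify a second user of great value. We measure how much this can help. Our contributions are the following.

1. We replace $\delta$ by $O(\Lambda_k)$, where $\Lambda_k=O(k\log(en/b))$, and remove the decay hypothesis (Theorem 1). This holds under the assumption of [1], [2] that acceptance probabilities are uniform on $[0,1]$. Example 1 shows that some such assumption is necessary.
2. We extend the guarantee to RMCB, for which [1] treats only the adaptive submodular cases (Theorem 2).
3. We show that $\Lambda_k$ is the right order for greedy whenever $b\ge2$ and $2\le k\le c\ln(n/b)$ (Theorem 3).
4. We show that every polynomial-time policy loses a factor $\Omega(\log n/\log\log n)$ for fixed $k\ge3$, under a standard complexity assumption, even if nobody refuses (Theorem 4).

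**Organization:** Section 2 reviews related work. Sections 3 and 4 describe the problems and the algorithms. Section 5 contains the analysis, Section 6 compares the bounds numerically, and Section 7 concludes.

## 2 Related Work

In the non-adaptive setting, Sadeh et al. [11] bounded the variance of a $k$-step cascade and used a critical binary tree to show that their bound is tight. Spaeh et al. [12] bounded its moment generating function layer by layer, using the concentration of submodular functions [13], [14]. Theirs is the closest technique to ours, and Lemma 5 follows the same scheme. Their bound is scaled by the largest influence of a single user, so a union bound over seed sets can lose a factor of order $kb\log n$. We remove the factor $b$ by setting aside a few influential users in each layer. Setting aside large elements is a familiar device in submodular optimization, and is akin to the depletion argument of [10].

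In the adaptive setting, Golovin and Krause [4] proved the ratio $1-1/e$ under adaptive submodularity. Without it, there are data-dependent bounds through the adaptive primal curvature [5], which [1] uses, and through the regret ratio [6]. Constant ratios are known for myopic feedback [7], [8]. Chen et al. [9] compared adaptive greedy with the best fixed seed set, and Lemma 2 adapts their argument. For unlimited diffusion with full feedback, de Azevedo and Hennebelle [10] bounded the adaptivity gap by $O(\log n/\log\log n)$, and by $5\sqrt b$ on undirected graphs. The networks of Theorem 3 show that both bounds fail under a hop limit. We know of no published improvement of Theorem 4 of [1].

The comparison with an independent copy in Lemma 7 is in the style of [7], [15]. The subsampling of Label Cover in Theorem 4 follows [18], [19].

## 3 Problem and Preliminaries

### 3.1 Model Recapitulation

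The network is an undirected graph $G=(V,E)$ with $n$ users. Edge $e$ is *live* with probability $p_e$, and user $u$ is *willing* with probability $\theta_u$. These events are independent given $\boldsymbol\theta$, and the company knows all the probabilities. Let $L$ be the live graph and $\mathcal A$ the set of willing users.

Write $B_j(S)$ for the set of users within distance $j$ of $S$ in $L$, and $N_j(S)$ for the corresponding set in $G$. A user at live distance $j\le k$ from the nearest initiator yields revenue $R_j$, where $k\ge1$ and $R_0\ge\dots\ge R_k>0$. With $R_{k+1}=0$, a set $S$ of initiators earns
$$F(S)=\sum_{j=0}^k(R_j-R_{j+1})\,|B_j(S)|.$$
For each $L$, this function is monotone and submodular.

A policy $\pi$ invites users one at a time. If $H$ is the set invited so far, the initiators are $A=H\cap\mathcal A$. The policy sees the answers and the states of the edges along which someone has been asked to play. These are the edges with an endpoint in $B_{k-1}(A)$. Its value is $f_{avg}(\pi)=\mathbb E F(A)$ for the final set $A$. Expectations are for fixed $\boldsymbol\theta$ unless we say otherwise.

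### 3.2 Problem Definition

**Problem 1 (RMSB).** Given $1\le b\le n$, maximize $f_{avg}(\pi)$ subject to $|H|\le b$.

**Problem 2 (RMCB).** Given a partition $C_1,\dots,C_r$ of $V$ and budgets $b_i\le|C_i|$, maximize $f_{avg}(\pi)$ subject to $|H\cap C_i|\le b_i$ for all $i$. Here we put $b=\sum_i b_i$.

In either problem, $\pi^*$ denotes an optimal policy. Let $P_{\max}$ be the largest value of $F(\{u\})$ when all edges are live, and put
$$\delta=\frac{P_{\max}}{R_0-R_1},\qquad D=\max_u|N_k(u)|,\qquad W=\max_{|S|\le b}\mathbb EF(S).$$
This $\delta$ is the smaller of the two values given in [1], and is infinite if $R_0=R_1$. Note that $W\ge bR_0$ and $R_kD\le P_{\max}\le R_0D$.

For $t\ge1$, define $\lambda_0=t$, $\lambda_{i+1}=\ln(1+\lambda_i)$, and
$$\sigma_m=\sum_{i=0}^m\lambda_i,\qquad \gamma_m=\frac{t+\sigma_m}{\lambda_m},\qquad \Lambda_k(t)=\frac{t}{\lambda_{k-1}}.$$
Thus $\Lambda_1=1$, and $\Lambda_k(1+\ln n)\sim\ln n/\ln^{(k)}n$ for fixed $k$.

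## 4 Algorithm

We analyze the algorithms of [1] unchanged. Put $f(H)=F(H\cap\mathcal A)$. Given the observations $\psi$, let
$$\Delta(u|\psi)=\mathbb E[f(H\cup\{u\})-f(H)\mid\psi].$$

**Adaptive greedy.** While the budget permits another invitation:

1. Invite an uninvited user who maximizes $\Delta(u|\psi)$ among those that the budget permits.
2. Add her answer and the newly observed edges to $\psi$.

We write $\pi^s$ for this policy under the size budget (RMSBSolver), and $\pi^c$ under the community budget (RMCBSolver).

As in [1], the theorems are stated for exact marginal gains. Since $0\le f\le nR_0$, we can estimate all gains within $\eta R_0$ from $\mathrm{poly}(n/\eta)$ simulations, except with probability $\eta/n^2$. This costs an additive $O(\eta bR_0)=O(\eta W)$ in Lemma 2, so the asymptotic guarantees are attained in polynomial time.

## 5 Theoretical Analysis

We show that greedy earns a constant fraction of $W$, and that no policy earns more than $O(\Lambda_k)W$. We then prove the two lower bounds.

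### 5.1 Related Conclusions

**Lemma 1.** *Let $i_0$ be the last index with $\lambda_{i_0}\ge1$.*

*(a) $1/\lambda_{i+1}\le1/\lambda_i+1/2$. Hence $\Lambda_k(t)\le1+(k-1)t/2$.*

*(b) $\lambda_{i_0}<2$, $i_0\le t$, $\sigma_{i_0}\le3t$, and $\lambda_{i_0+i}\le3/i$ for $i\ge1$.*

*(c) If $1\le t'\le t$, then $(t'/t)\Lambda_k(t)\le\Lambda_k(t')\le\Lambda_k(t)$.*

*Proof.* Part (a) is the inequality $\ln(1+x)\ge2x/(2+x)$.

For (b), $\lambda_{i_0+1}<1$ gives $\lambda_{i_0}<e-1$. For $1\le i\le i_0$ we have $\lambda_{i-1}=e^{\lambda_i}-1\ge1.5\lambda_i$. So $\sigma_{i_0}\le3t$ and $t\ge1.5^{i_0}\ge i_0$. On $[0,3]$ we have $\ln(1+x)\le3x/(3+x)$, which gives $1/\lambda_{i+1}\ge1/\lambda_i+1/3$ for $i\ge i_0$.

Part (c) holds because $\lambda_{k-1}$ is an increasing concave function of $t$ that vanishes at $0$. ∎

**Lemma 2.** *Let $S$ be a fixed set that respects the budget. Then $f_{avg}(\pi^s)\ge(1-1/e)\,\mathbb Ef(S)$ for RMSB, and $f_{avg}(\pi^c)\ge\frac12\mathbb Ef(S)$ for RMCB.*

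*Proof.* In every realization, $f$ is monotone and submodular. Let $H_i$ be the set of the first $i$ invited users. For RMSB,
$$f(S)\le f(H_i)+\sum_{u\in S}\bigl[f(H_i\cup\{u\})-f(H_i)\bigr].$$
Conditioning on the observations and using the greedy rule gives
$$\mathbb Ef(S)-\mathbb Ef(H_i)\le b\,\bigl[\mathbb Ef(H_{i+1})-\mathbb Ef(H_i)\bigr].$$
Hence $\mathbb Ef(S)-\mathbb Ef(H_b)\le(1-1/b)^b\,\mathbb Ef(S)$.

For RMCB, if $u$ is the $j$-th element of $S\cap C_i$, let $\tau(u)$ be the step of the $j$-th invitation in $C_i$. These steps are distinct, and
$$f(S)\le f(H_b)+\sum_{u\in S}\bigl[f(H_{\tau(u)-1}\cup\{u\})-f(H_{\tau(u)-1})\bigr].$$
The event $\tau(u)=l$ is determined by the observations before step $l$. At that step, $u$ is either already invited or still permitted. So the expected sum is at most the expected total greedy gain, which is $\mathbb Ef(H_b)$. ∎

**Lemma 3 ([13], [14]).** *Let $h$ be monotone and submodular, with $h(\emptyset)=0$ and marginal values at most $1$. Let the random set $X$ contain each element independently. Then for $\lambda\ge0$,*
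$$\mathbb Ee^{\lambda h(X)}\le\exp\bigl((e^\lambda-1)\,\mathbb Eh(X)\bigr).$$

### 5.2 Non-Submodularity

A single user may be worth far more than $W/b$. We first remove the need to bound individual marginal values.

**Lemma 4.** *Let $g$ be nonnegative, monotone and submodular. Let $a\ge1$ be an integer and $M>0$. Suppose that $g(T)-g(\emptyset)\le aM$ whenever $|T|\le a$. Then, for $X$ and $\lambda$ as in Lemma 3,*
$$\mathbb Ee^{\lambda g(X)/M}\le\exp\bigl(\lambda a+(e^\lambda-1)\,\mathbb Eg(X)/M\bigr).$$

*Proof.* Start from $T=\emptyset$, and add elements of marginal value greater than $M$ while any exist. By hypothesis, fewer than $a$ are added. The function $h(X)=[g(X\cup T)-g(T)]/M$ then satisfies Lemma 3. Monotonicity and submodularity give
$$g(X)/M\le g(\emptyset)/M+a+h(X),\qquad h(X)\le[g(X)-g(\emptyset)]/M.$$
Apply Lemma 3 and use $\lambda g(\emptyset)\le(e^\lambda-1)g(\emptyset)$. ∎

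**Definition 1.** An *$m$-hop objective* is a random set function
$$\Psi(S)=\sum_{j=0}^m\varphi_j(B_j(S)),$$
where each $\varphi_j$ is deterministic, monotone and submodular, with $\varphi_j(\emptyset)=0$.

The ball around a set is the union of the balls around its elements, so $\Psi$ is monotone and submodular for each $L$. The revenue $F$ is a $k$-hop objective.

**Lemma 5.** *Let $\Psi$ be an $m$-hop objective, and let $|S|\le a$. Suppose that $\mathbb E\Psi(T)\le aM$ for every $T\subseteq N_m(S)$ with $|T|\le a$. Then*
$$\mathbb Ee^{\lambda_m\Psi(S)/M}\le e^{a\sigma_m}.$$

*Proof.* Write $B_j=B_j(S)$ and $B_{-1}=\emptyset$. Let $Y_j=\mathbb E[\Psi(S)\mid B_0,\dots,B_j]$. Then $Y_0\le aM$ and $Y_m=\Psi(S)$.

Fix $j<m$ and condition on $B_0,\dots,B_j$. This conditioning involves only edges with an endpoint in $B_{j-1}$. The next layer $X=B_{j+1}\setminus B_j$ therefore contains each user of $N_m(S)\setminus B_j$ independently. It is also independent of the edges inside $V\setminus B_j$, which keep their original law.

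Let $\widehat B_i(T)$ denote balls in the live graph induced on $V\setminus B_j$. For $i>j$ we have $B_i=B_j\cup\widehat B_{i-j-1}(X)$. Hence $Y_{j+1}=g(X)$, where
$$g(T)=\sum_{i\le j}\varphi_i(B_i)+\sum_{i>j}\mathbb E\,\varphi_i\bigl(B_j\cup\widehat B_{i-j-1}(T)\bigr),$$
and the expectation is over the edges inside $V\setminus B_j$.

The function $g$ is nonnegative, monotone and submodular. For $T\subseteq N_m(S)\setminus B_j$ with $|T|\le a$,
$$g(T)-g(\emptyset)\le\sum_{i>j}\mathbb E\,\varphi_i\bigl(\widehat B_{i-j-1}(T)\bigr)\le\mathbb E\Psi(T)\le aM.$$
Here $\mathbb E\Psi(T)$ is the unconditional expectation. The middle inequality holds because restoring deleted users and increasing the radius can only enlarge a ball.

Since $e^{\lambda_{j+1}}-1=\lambda_j$, Lemma 4 gives
$$\mathbb E\bigl[e^{\lambda_{j+1}Y_{j+1}/M}\mid B_0,\dots,B_j\bigr]\le e^{a\lambda_{j+1}}\,e^{\lambda_jY_j/M}.$$
Iterate over $j$ and use $Y_0\le aM$. ∎

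**Lemma 6.** *Let $\Psi$ be an $m$-hop objective with $\mathbb E\Psi(T)\le W'$ for all $|T|\le b$, where $W'>0$. If $Q$ is a fixed set with $|Q|\le be^{t-1}$, then*
$$\mathbb E\max_{S\subseteq Q,\ |S|\le b}\Psi(S)\le\gamma_mW'.$$

*Proof.* Put $M=W'/b$. By monotonicity, it suffices to consider subsets of size $\min\{b,|Q|\}$, and there are at most $e^{bt}$ of them. Jensen's inequality and Lemma 5 with $a=b$ give
$$\frac{\lambda_m}{M}\,\mathbb E\max_S\Psi(S)\le\ln\sum_S\mathbb Ee^{\lambda_m\Psi(S)/M}\le b(t+\sigma_m).\qquad∎$$

**Remark 1.** Take $\Psi=F$, $Q=V$, and any $t\ge1+\ln(n/b)$. Then every policy earns at most $\gamma_kW$, even if it sees the whole live graph in advance.

A real policy cannot observe the last hop without also collecting its revenue. The next lemma uses this fact to save one iteration of the logarithm. Let $L'$ be an independent copy of $L$, with balls $B'_j$. Put $\varphi(X)=\mathbb E|B'_1(X)|$, and define the $(k-1)$-hop objective
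$$\widetilde F(S)=\sum_{j<k}(R_j-R_{j+1})|B_j(S)|+R_k\,\varphi(B_{k-1}(S)).$$

**Lemma 7.** *If $A$ is a fixed set or the set of initiators of a policy, then*
$$\tfrac12\,\mathbb EF(A)\le\mathbb E\widetilde F(A)\le2\,\mathbb EF(A).$$

*Proof.* Fix a user $v$. It suffices to show that the events
$$\mathcal E=\{v\in B_k(A)\},\qquad\mathcal E'=\{v\in B'_1(B_{k-1}(A))\}$$
have probabilities within a factor $2$ of each other.

Run the policy, treating a fixed set as a list of users who all accept. After each acceptance, uncover the newly observed edges one at a time in breadth-first order. When an edge is uncovered, one of its endpoints is already known to lie in $B_{k-1}(A)$. Whenever an edge at $v$ is uncovered, look also at its state in $L'$. Stop as soon as $v$ becomes an initiator, or an edge at $v$ is found live in $L$ or $L'$. Let $\mathcal S$ be the event that we stop.

Without a stop, every edge meeting $B_{k-1}(A)$ is eventually uncovered. Hence both $\mathcal E$ and $\mathcal E'$ imply $\mathcal S$.

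If we stop because $v$ is an initiator, both events hold. Otherwise we stop at an edge whose other endpoint lies in $B_{k-1}(A)$, since $v$ was not yet known to participate. The two states of this edge were independent and identically distributed before we looked. Given the stop, each is therefore live with probability at least $1/2$. A live state in $L$ implies $\mathcal E$, and a live state in $L'$ implies $\mathcal E'$. Thus both probabilities lie between $\Pr[\mathcal S]/2$ and $\Pr[\mathcal S]$. ∎

For the rest of this subsection, set
$$t=1+\ln\min\{n/b,\ D^3\},\qquad\Gamma=\min\{8\gamma_{k-1},\ n/b,\ P_{\max}/R_0\}.$$

**Lemma 8.** *For every $\boldsymbol\theta$, every policy with at most $b$ invitations has $f_{avg}(\pi)\le\Gamma W$. Moreover, $\Gamma\le104\,\Lambda_k(t)$.*

*Proof.* We have $F(A)\le\min\{nR_0,bP_{\max}\}$ and $W\ge bR_0$. This accounts for the last two terms of $\Gamma$.

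For the first term, put $m=k-1$, $W'=2W$ and $M=W'/b$. By Lemma 7, $\mathbb E\widetilde F(T)\le W'$ for all $|T|\le b$. By the same lemma, it suffices to prove
$$\mathbb E\widetilde F(A)\le2\gamma_mW'.\tag{1}$$
If $n/b\le D^3$, this follows from Lemma 6 with $Q=V$. So assume $e^{t-1}=D^3$.

Call a user $x$ *heavy* if $\mathbb E\widetilde F(\{x\})>M$. Let $Z$ be a maximal set of heavy users at pairwise distance greater than $2k$ in $G$. The function $\widetilde F$ is additive on subsets of $Z$, so $|Z|<b$. Put $Q=N_{3k}(Z)$. Then $|Q|\le bD^3$, and Lemma 6 gives
$$\mathbb E\widetilde F(A\cap Q)\le\gamma_mW'.$$

All heavy users lie in $N_{2k}(Z)$. Hence, for $u\notin Q$, the set $N_k(u)$ contains none. Put $\xi_u=\lambda_m\widetilde F(\{u\})/M$. Lemma 5 with $a=1$ gives $\mathbb Ee^{\xi_u}\le e^{\sigma_m}$ for $u\notin Q$.

Let $J=N_{2k}(H)$ for the final invited set $H$. Then $A\subseteq J$ and $|J|\le bD^2$. Until the policy first invites a user of $N_{2k}(u)$, it observes no edge with both ends in $N_k(u)$. So the event $u\in J$ does not depend on these edges, whereas $\xi_u$ depends only on them. The two are therefore independent.

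Put $\alpha=\sigma_m+2\ln D$. Since $\xi\le\alpha+e^{\xi-\alpha}$,
$$\mathbb E\sum_{u\in A\setminus Q}\xi_u\le b\alpha+\sum_{u\notin Q}\Pr[u\in J]\,\mathbb Ee^{\xi_u-\alpha}\le b(\alpha+1)\le b(t+\sigma_m).$$
By subadditivity, $\mathbb E\widetilde F(A\setminus Q)\le\gamma_mW'$, and (1) follows.

It remains to estimate $\Gamma$, which we do with Lemma 1(b). If $k\le e^{2t}$, then $\sigma_{k-1}\le3t+3(1+\ln k)\le12t$, so $8\gamma_{k-1}\le104\Lambda_k(t)$. If $k>e^{2t}$, then $\Lambda_k(t)\ge(k-1-i_0)/3\ge e^t/3$, while $\Gamma\le\min\{n/b,D\}\le e^{t-1}$. ∎

We can now prove the main theorem. For RMSB, let $\rho(\boldsymbol\theta)=f_{avg}(\pi^s)/f_{avg}(\pi^*)$, with $0/0=1$.

**Theorem 1.** *For every network, revenue vector and size budget, there is a probability vector $(w_u)_{u\in V}$ such that, for every acceptance vector $\boldsymbol\theta$,*
$$\rho(\boldsymbol\theta)\ge\max\left\{\Bigl(1-\frac1e\Bigr)\frac{\bar\theta}{\Gamma},\ \frac1\delta\right\},\qquad\text{where }\bar\theta=\sum_uw_u\theta_u.$$
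*If each $\theta_u$ is uniform on $[0,1]$, with arbitrary dependence between users, then for every $\varepsilon\in(0,1)$,*
$$\mathbb E_{\boldsymbol\theta}\,\rho\ge\frac{1-1/e}{2\Gamma},\qquad\Pr_{\boldsymbol\theta}\left[\rho\ge\varepsilon\,\frac{1-1/e}{2\Gamma}\right]\ge1-\varepsilon.$$
*Here $\Gamma\le104\Lambda_k(t)=O(kt)$, and $t\le1+\min\{\ln(n/b),\ 3\ln(\delta R_0/R_k)\}$.*

*Proof.* Let $S=\{u_1,\dots,u_b\}$ attain $W$, and put $S_i=\{u_1,\dots,u_i\}$. Define $w_{u_i}=\mathbb E[F(S_i)-F(S_{i-1})]/W$, and $w_u=0$ outside $S$. Submodularity gives
$$f(S)\ge\sum_{i:\,u_i\in\mathcal A}\bigl[F(S_i)-F(S_{i-1})\bigr].$$
Since $\mathcal A$ is independent of $L$,
$$\mathbb Ef(S)\ge\bar\theta\,W.\tag{2}$$
Lemmas 2 and 8 now give the first term of the maximum.

For the second term, sort the acceptance probabilities as $\theta_{(1)}\ge\theta_{(2)}\ge\cdots$. Any policy has at most $\sum_{i\le b}\theta_{(i)}$ initiators in expectation, and each adds at most $P_{\max}$. At step $i$, greedy has an uninvited user with $\theta_u\ge\theta_{(i)}$, whose expected gain is at least $\theta_{(i)}(R_0-R_1)$. Hence $\rho\ge1/\delta$.

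With uniform marginals, $\mathbb E\bar\theta=1/2$. The tail bound is a classical fact about averages of uniform variables [20], with the following short proof. Let $\mathcal B=\{\bar\theta<\varepsilon/2\}$ have probability $\beta$. Then $\mathbb E[\theta_u\mathbf 1_{\mathcal B}]\ge\beta^2/2$ for every $u$. So $\beta^2/2\le\mathbb E[\bar\theta\,\mathbf 1_{\mathcal B}]\le\varepsilon\beta/2$, and $\beta\le\varepsilon$.

The last sentence follows from Lemmas 8 and 1(a), together with $D\le P_{\max}/R_k\le\delta R_0/R_k$. ∎

Since $1/\delta\ge1-e^{-1/\delta}$, Theorem 1 contains Theorem 4 of [1] without its decay hypothesis. If all $\theta_u\ge\theta_0$, it gives the ratio $\Omega(\theta_0/\Lambda_k(t))$ with no averaging over $\boldsymbol\theta$.

**Theorem 2.** *For RMCB with all $b_i\ge1$, let $\kappa=\max_i\lceil\min\{b,|C_i|\}/b_i\rceil$. With $\bar\theta$ as in Theorem 1,*
$$f_{avg}(\pi^c)\ge\frac{\bar\theta}{2\kappa\Gamma}\,f_{avg}(\pi^*).$$
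*If the $r$ budgets are equal, then $\kappa\le r$.*

*Proof.* The set $S$ in (2) splits into $\kappa$ sets that respect the community budget. By subadditivity, one of them has expected value at least $\bar\theta W/\kappa$. Apply Lemmas 2 and 8. ∎

The factor $\bar\theta$ cannot be dropped.

**Example 1.** Let $k=3$, $b=2$, and all $R_j=1$. Call an edge *sure* if $p_e=1$. Take a sure path $x,x',y,z$, and attach $\ell\ge4$ users to $z$ by sure edges. Join each of $\ell$ further *candidates* to $y$ with probability $1/\ell$. Add two separate sure stars with six users each. Set $\theta=1$ on $x$, the candidates and the stars, and $\theta=0$ elsewhere.

User $x$ has gain $5$, and a candidate has gain less than $4$. So greedy takes the two stars and earns $12$. However, inviting $x$ reveals all edges at $y$. Inviting a candidate with a live edge next earns at least $(1-1/e)\ell$ in expectation. Hence $\rho=O(1/n)$.

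### 5.3 Tightness

We need a tree in which each vertex reaches few leaves on average, but the root occasionally reaches many.

**Lemma 9.** *There is an absolute constant $c_0\ge3$ with the following property. For every real $t$ and integer $m$ with $1\le m\le t$, there is a rooted tree with edge probabilities, with at most $e^{c_0t}$ vertices and all leaves at depth $m$, such that:*

*(a) each vertex is joined by live paths to at most $2$ leaves in expectation;*

*(b) with probability at least $e^{-c_0t}$, the root is joined to at least $t/(6\lambda_m)$ leaves.*

*Proof.* Each vertex at depth $i-1$ will have $d_i$ children, each joined to it with probability $1/d_i$. Thus every vertex reaches one leaf of its own subtree in expectation. Among its proper ancestors with at least two children, it reaches the $l$-th nearest with probability at most $2^{-l}$. Given this, it reaches at most one leaf in expectation through that ancestor's other children. This proves (a).

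Let $j=\min\{m,i_0\}$ and $q=\max\{1,m-j\}$, so that $q\le t$. For $0\le i\le j$, put
$$y_i=\frac{2^{i-j}\,t}{q\lambda_i},$$
and let $z_i$ be the least of $1,2,4,\dots$ that is at least $y_i$. Then $z_0=1$, the $z_i$ are nondecreasing, and $z_j\le2t/q$. Set $d_i=z_i/z_{i-1}$ for $1\le i\le j$, and $d_i=2$ for $j<i\le m$. The tree has at most $(m+1)\cdot2t\cdot2^m=e^{O(t)}$ vertices.

Suppose that $i\le j$ and $d_i>1$. Then $z_i\le2y_i$, and so $d_i\le4\lambda_{i-1}/\lambda_i\le4e^{\lambda_i}$. Since $\lambda_i\ge1$, we get $\ln d_i\le3\lambda_i$ and $z_i\ln d_i\le6\cdot2^{i-j}t$. All edges of the first $j$ levels are therefore live with probability
$$\exp\Bigl(-\sum_{i=1}^jz_i\ln d_i\Bigr)\ge e^{-12t}.$$
If $j=m$, the root then reaches $z_m\ge t/\lambda_m$ leaves, and we are done.

Otherwise $j=i_0$, and a binary tree of depth $q$ hangs from each of the $z_j$ vertices at depth $j$. Put $a_i=1+i(i+1)/2$. The probability $\Pr[\mathrm{Bin}(2a_i,1/2)\ge a_{i+1}]$ is positive for every $i\ge0$, because $a_{i+1}\le2a_i$. By the central limit theorem, it has a positive limit. So it is at least an absolute constant $\beta>0$.

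Each binary tree thus has at least $a_q\ge q^2/2$ leaves joined to its root with probability at least $\beta^q$. This holds for all of them with probability at least $\beta^{qz_j}\ge\beta^{2t}$. By Lemma 1, $z_j\ge t/(2q)$ and $1/\lambda_m\le1+q/2\le3q/2$. So the root reaches at least $tq/4\ge t/(6\lambda_m)$ leaves with probability at least $e^{-12t}\beta^{2t}$. ∎

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds whenever $b\ge2$ and $2\le k\le c\ln(n/b)$. Put $\Lambda=\Lambda_k(1+\ln(n/b))$. Some network with $n$ users and all $R_j=1$ has $\rho(\mathbf 1)\le C/\Lambda$. On the same network, $\mathbb E_{\boldsymbol\theta}\,\rho\le C/\Lambda$ for independent uniform $\theta_u$.*

*Proof.* Take the tree of Lemma 9 with $m=k-1$ and $t=c\ln(n/b)$, and put $\ell=\lceil e^{c_0t}\rceil$.

A *block* consists of $\ell$ groups of $\ell$ copies of the tree, together with $\ell$ *scouts*. Each scout is joined to all roots of the block by sure edges. Let $K$ be the number of users in a block so far. Attach $K$ private *followers* to each leaf by sure edges.

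The network has $2b$ disjoint blocks and $2b$ separate sure stars with $7K$ users each. Its size is $be^{O(t)}$, which is at most $n$ if $c\le1$ is small enough. Pad it with isolated users.

A scout is at distance $k+1$ from every follower of her block. So a path of length at most $k$ that ends at a follower contains no scout. By Lemma 9(a), every block user $u$ has $\mathbb EF(\{u\})\le K+2K=3K$.

Call a user *keen* if $\theta_u\ge1/2$. A star is *good* if it has a keen user. A block is *good* if it has a keen scout and each of its groups has a keen root. Suppose that at least $b$ stars and $b$ blocks are good. This holds for $\boldsymbol\theta=\mathbf 1$. For independent uniform $\theta_u$, Markov's inequality shows that it fails with probability at most $2(\ell+2)2^{-\ell}\le1/\ell$.

At each step of greedy, some good star has received no invitation, and it offers a gain of at least $3.5K$. By induction, greedy invites only star users. It earns at most $7Kb$.

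Another policy works in $\lfloor b/2\rfloor\ge b/3$ good blocks. In each it invites a keen scout. If she accepts, the policy sees which leaves are joined to each root, because every reached vertex at depth at most $m-1$ is within $k-1$ hops of her. With probability at least $1-1/e$, some keen root has the property in Lemma 9(b). The policy then invites that root, whose followers are $k$ hops away. Its expected revenue is at least
$$\frac b3\cdot\frac14\Bigl(1-\frac1e\Bigr)\cdot\frac{K\Lambda_k(t)}6.$$

Hence $\rho=O(1/\Lambda_k(t))$ outside the exceptional event. That event has probability at most $1/\ell\le1/\Lambda_k(t)$, since $\Lambda_k(t)\le1+t^2/2\le\ell$. Finally, $\Lambda_k(t)\ge(c/2)\Lambda$ by Lemma 1(c). ∎

For fixed $k\ge2$, Theorems 1 and 3 show that the worst-case ratio of greedy is $\Theta(\ln^{(k)}n/\ln n)$. This holds both when everyone accepts and in expectation over uniform $\boldsymbol\theta$. The networks above have $W\le7Kb$, so Lemma 8 is tight as well.

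### 5.4 Hardness

A Label Cover instance is a bipartite graph with a set of labels and, on each edge, a set of satisfying label pairs. We use the following standard consequence of the PCP theorem and parallel repetition.

**Lemma 10 ([16], [17]).** *There is a constant $c_1$ such that, for $0<\epsilon\le1/2$, a 3SAT formula of size $\nu$ can be transformed in time $\nu^{O(\log(1/\epsilon))}$ into a biregular Label Cover instance with at most $\epsilon^{-c_1}$ labels. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most an $\epsilon$ fraction.*

**Theorem 4.** *Fix $k\ge3$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(\nu^{O(\log\log\nu)})$. There is a constant $C$ such that no randomized polynomial-time policy $\pi$ for RMSB guarantees*
$$f_{avg}(\pi)\ge C\,\frac{\ln\ln n}{\ln n}\,f_{avg}(\pi^*)$$
*on all sufficiently large instances with $\boldsymbol\theta=\mathbf 1$ and all $R_j=1$. The same holds for independent uniform $\theta_u$, with both sides averaged over $\boldsymbol\theta$.*

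*Proof.* Let $d$ be a power of two with $\log_2\nu\le d<2\log_2\nu$. Apply Lemma 10 with $\epsilon=d^{-6}$. Cloning vertices preserves the optimal fraction, so we may assume that the two sides $U,U'$ have the same size $q$.

*Sampling.* Each $v\in U'$ draws $d$ incident edges uniformly and independently. Call these the *slots* $(v,1),\dots,(v,d)$. A set $X$ of (vertex, label) pairs *covers* an edge or slot if it contains a satisfying pair of labels for the two ends.

Suppose that the formula is unsatisfiable, and fix $X$ with $|X|=2q$. The vertices with more than $d^2$ labels in $X$ meet at most a $2/d^2$ fraction of the edges. Choosing a random label from each remaining list shows that $X$ covers at most a further $d^4\epsilon=1/d^2$ fraction.

The number of covered slots is thus a sum of independent indicators with mean at most $3q/d$. For $c_2\ge9$, it exceeds $c_2q$ with probability at most $(3e/(c_2d))^{c_2q}\le d^{-c_2q}$. There are at most $(ed^{6c_1})^{2q}$ choices of $X$. So for a large constant $c_2$, with probability at least $0.9$,
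$$\text{every }X\text{ with }|X|\le2q\text{ covers at most }c_2q\text{ slots.}\tag{3}$$

*Construction.* The budget is $b=2q$. The network has three kinds of parts.

- For each $v\in U'$ and label $\beta$, there are $d^d$ *spiders* of type $(v,\beta)$. A spider has a root and $d$ *gates*. Each gate is joined to the root by a *random edge* of probability $1/d$. All other edges of the network are sure.
- For each slot $(v,i)$, there is a *crowd* of $K$ users, where $K$ is the total number of users outside crowds. In every spider of $v$, gate $i$ starts a private path of length $k-2$ whose far end is adjacent to this whole crowd.
- For each $u\in U$ and label $\alpha$, there are $d$ *scouts* of type $(u,\alpha)$. Suppose that slot $(v,i)$ is an edge from $u$ to $v$ satisfied by $(\alpha,\beta)$. Then each of these scouts is joined, by a private path of length $k-1$, to gate $i$ of each spider of type $(v,\beta)$.

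Call scouts and crowd members *connectors*. Every other user on a private path belongs to the spider of its gate. We have $d^d\le n\le e^{O(d\ln d)}$. Hence $n=\nu^{O(\log\log\nu)}$ and $d=\Theta(\ln n/\ln\ln n)$.

A connector is at distance $k-1$ from the gates attached to it. It is at distance at least $k$ from all other gates and from all roots. Different spiders are joined only through connectors. This has three consequences.

1. An initiating connector reveals exactly the random edges at its own gates. An initiator in a spider reveals random edges of that spider only.
2. A root of type $(v,\beta)$ reaches only crowds $(v,i)$ for which its $i$-th random edge is live.
3. A user who is not a root reaches at most one crowd.

To see the third, consider a walk between two different crowds. It takes at least $k-1$ steps before its first gate and at least $k-1$ steps after its last gate. These two gates are distinct and nonadjacent, and their only possible common neighbor is a root. So the walk has length at least $2k$, with equality only if its midpoint is a root.

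*Satisfiable case.* Fix a labeling that satisfies all edges. For each $u\in U$, invite the correctly labeled scout with the largest acceptance probability. Then, for each $v\in U'$, invite the root of a correctly labeled spider whose $d$ random edges have all been seen live, if there is one.

Averaged over uniform $\boldsymbol\theta$, each invited scout accepts with probability $d/(d+1)$. So the at most $d$ scouts needed for $v$ all accept with probability at least $1/e$. One of the $d^d$ spiders is fully live with probability at least $1-1/e$, and its root accepts with probability $1/2$. The expected revenue is therefore at least $qdK/9$. The same lower bound holds for $\boldsymbol\theta=\mathbf 1$.

*Unsatisfiable case.* Assume (3), and consider any $\boldsymbol\theta$ and any policy. Let $X$ be the set of types of the invited scouts and roots. At most $2q$ crowds are reached by initiators that are not roots. At most $c_2q$ crowds belong to slots covered by $X$.

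Any other reached crowd $(v,i)$ is reached by the root of a spider through its live $i$-th random edge. No connector attached to that gate is ever an initiator, since the crowd would otherwise have been counted already. By the first consequence, this edge was unobserved when the policy first chose a user of that spider.

At any such choice, the expected number of live edges among the spider's unobserved random edges is at most $1$. So these remaining crowds number at most $2q$ in expectation. Adding the $K$ users outside crowds, the expected revenue is at most $(c_2+5)qK$.

*Decision.* For a large enough $C$, a policy with the stated guarantee earns at least $2(c_2+5)qK$ in the satisfiable case. Revenue lies in $[0,n]$, so $\mathrm{poly}(n)$ simulations of the policy distinguish the two cases with bounded error. For random $\boldsymbol\theta$, we generate its bits as the policy reads them. This decides 3SAT in randomized time $\nu^{O(\log\log\nu)}$. ∎

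## 6 Numerical Comparison

The algorithm is unchanged, so we run no new simulations. We evaluate the guarantees on the three datasets of [1], using the sizes and values of $\delta$ reported there.

By Remark 1, the proof of Theorem 1 remains valid with $\Gamma$ replaced by $\gamma_k$ at $t=1+\ln n$, for every budget. For uniform $\boldsymbol\theta$, the expected ratio is then at least $1/\delta'$, where $\delta'=2\gamma_k/(1-1/e)$. The guarantee of [1] is slightly below $1/\delta$. The table shows $\delta'$ rounded up.

| Dataset | $n$ | $\delta$, $k=2$ | $\delta'$, $k=2$ | $\delta$, $k=3$ | $\delta'$, $k=3$ |
|---|---|---|---|---|---|
| 1 | 400 | 106 | 49 | 199 | 76 |
| 2 | 1000 | 310 | 53 | 1060 | 82 |
| 3 | 5200 | 247 | 60 | 820 | 94 |

When every user accepts, the values of $\delta'$ are halved.

## 7 Conclusion

Under the acceptance probabilities assumed in the Collaborate Game model, adaptive greedy loses a factor $O(k\log n)$, whereas the earlier bound could be linear in $n$. For fixed $k\ge2$, the worst-case loss is $\Theta(\ln n/\ln^{(k)}n)$. For fixed $k\ge3$, this is within a factor $O(\log\log n)$ of the best possible in polynomial time, under the assumption of Theorem 4. We have not closed that last factor. We also do not prove tightness for $k$ beyond $c\ln(n/b)$, or determine the best dependence on $\kappa$ for RMCB.
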